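\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{A Node-Wise Proof of Contractivity for Graph Neural Networks -- Technical Report}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Graph Neural Network (GNN) layer is contractive when it never increases the distance between two inputs. Bechler-Speicher and Eliasof gave norm conditions under which GCN and GraphConv layers have this property, and enforced them by clipping singular values. We prove their conditions by keeping one number per node: the length of the perturbation there. Since an adjacency matrix has no negative entries, the triangle inequality shows that these numbers are controlled by a layer with a single channel. Each proof then takes one observation and one displayed line, with no Kronecker products and no lemma on Frobenius norms of products. The same line gives the best possible condition in terms of the two GraphConv weight norms, which on directed graphs can be strictly weaker than the original one.
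\end{abstract}

\section{Introduction}
\label{sec:intro}

GNNs pass information along the edges of a graph, and noise in the node features travels along the same edges. A common way to keep this noise from growing with depth is to bound the Lipschitz constant of every layer. For a linear layer, this can be done by clipping its singular values \cite{sedghi}.

Bechler-Speicher and Eliasof \cite{source} carried this out for GCN \cite{kipf} and GraphConv \cite{morris}. Their main result is that the layer $X\mapsto\sigma(XW_1+\tilde AXW_2)$ is contractive whenever $\|W_1^\top\|+\|W_2^\top\|\|\tilde A\|\le1$, together with the corresponding one-term statement for GCN. Their proof vectorizes the layer and invokes the formula for the norm of a Kronecker product.

The simplest earlier proof that we know is the textbook one. It first establishes two product inequalities, one by summing over the columns $Ze_c$ of a matrix $Z$, and its transpose by summing over the rows $Z_i$:
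\begin{equation}
\label{eq:textbook}
\begin{aligned}
\|BZ\|_F^2&=\sum_c|BZe_c|^2\le\|B\|^2\|Z\|_F^2,\\
\|ZW\|_F^2&=\sum_i|Z_iW|^2\le\|W^\top\|^2\|Z\|_F^2.
\end{aligned}
\end{equation}
It then splits the layer into two terms and applies \eqref{eq:textbook} three times, to remove $W_1$, $\tilde A$ and $W_2$. Such factor-by-factor estimates are standard for GNNs \cite{oono,cai}. Sharper constants, which depend on more than the norms of the weights, can be obtained from the spectrum of the graph \cite{juvina,schmidt}.

Our proof uses a hypothesis that both arguments leave unused: the adjacency matrix is nonnegative. This lets us replace each row by its length at the outset. All the weights are removed in that step, after which the graph acts on a single vector and the definition of the operator norm finishes the proof. Neither the lemma \eqref{eq:textbook} nor a decomposition into columns is needed. The textbook proof is already short, so the saving over it is small. It also covers signed matrices, which lie outside both the setting of \cite{source} and our argument.

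The device of replacing blocks by their norms is classical; see Ostrowski \cite{ostrowski} and Feingold and Varga \cite{feingold}. The closest uses for GNNs that we know are the following two. Di Giovanni et al.\ \cite[Theorem 3.2]{digiovanni} bound node-to-node Jacobians by entries of powers of a positive combination of $I$ and $A$. Dehghan Tarzjani and Krishnamachari \cite[Theorem B.3]{dehghan} use the triangle inequality at each node to prove contraction in the maximum norm over nodes. Our contribution is the observation that keeping the whole vector of lengths gives a direct proof of the results of \cite{source}, and of a sharp form of them.

\section{Proving Contractivity for GCN and GraphConv}
\label{sec:method}

We treat GCN first and GraphConv second. Neither proof depends on the other.

\paragraph{Notations.}
The graph has $n$ nodes and may be directed. Its adjacency matrix is $A$, and $\tilde A$ is the adjacency matrix with self-loops removed. In \cite{source} their entries are $0$ or $1$. We only need them to be nonnegative, so normalized adjacency matrices are covered too. Features lie in $\mathbb R^{n\times C}$ and weights in $\mathbb R^{C\times C}$.

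We write $|v|$ for the Euclidean length of a vector and $\|M\|=\max_{|v|=1}|Mv|$ for the operator norm. For a row vector $x$, this definition gives
\[
|xW|\le\|W^\top\|\,|x|.
\]
The transpose may be dropped. Indeed, for $y=xW$, Cauchy--Schwarz gives $|y|^2=xWy^\top\le|x|\,\|W\|\,|y|$, so $\|W^\top\|\le\|W\|$, with equality by symmetry.

Features are measured in the Frobenius norm $\|\cdot\|_F$, which is the norm that \cite{source} uses through vectorization. Given two inputs $X$ and $X^*$, let $\epsilon=X-X^*$ have rows $\epsilon_1,\dots,\epsilon_n$, and put
\[
r=(|\epsilon_1|,\dots,|\epsilon_n|)^\top,
\qquad\text{so that}\qquad |r|=\|\epsilon\|_F .
\]

\begin{definition}[Contractive layer \cite{source}]
Let $\sigma$ be a 1-Lipschitz activation. The layer $X\mapsto\sigma(f(X))$ is \emph{contractive} if, for all $X$ and $X^*$,
\[
\|\sigma(f(X))-\sigma(f(X^*))\|_F\le\|X-X^*\|_F .
\]
\end{definition}

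In both models $f$ is linear, so the left side is at most $\|f(\epsilon)\|_F$. It therefore suffices to show that $\|f(\epsilon)\|_F\le|r|$.

\paragraph{GCN.}
This layer has $f(X)=AXW$.

\begin{proposition}[Contractivity of GCN \cite{source}]
\label{prop:gcn}
If $\|W\|\|A\|\le1$, then the GCN layer is contractive.
\end{proposition}

\begin{proof}
Row $i$ of $f(\epsilon)$ is $\sum_jA_{ij}\epsilon_jW$, and since $A_{ij}\ge0$, the triangle inequality bounds its length by $\|W\|(Ar)_i$. Hence
\[
\|f(\epsilon)\|_F\le\|W\|\,|Ar|\le\|W\|\|A\|\,|r|\le|r|. \qedhere
\]
\end{proof}

\paragraph{GraphConv.}
This layer has $f(X)=XW_1+\tilde AXW_2$. The following is the main result.

\begin{proposition}[Contractivity of GraphConv \cite{source}]
\label{prop:graphconv}
Let $a=\|W_1^\top\|$ and $b=\|W_2^\top\|$. If $a+b\|\tilde A\|\le1$, then the GraphConv layer is contractive.
\end{proposition}

\begin{proof}
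Row $i$ of $f(\epsilon)$ is $\epsilon_iW_1+\sum_j\tilde A_{ij}\epsilon_jW_2$, and since $\tilde A_{ij}\ge0$, the triangle inequality bounds its length by $ar_i+b(\tilde Ar)_i$. Hence
\begin{equation}
\label{eq:main}
\|f(\epsilon)\|_F\le|ar+b\tilde Ar|\le(a+b\|\tilde A\|)\,|r|\le|r|.
\end{equation}
\end{proof}

This completes the proof of both conditions. As a by-product, the first inequality in \eqref{eq:main} keeps the self term and the neighbor term together, and stopping there gives an exact criterion.

\begin{proposition}[Sharp condition for GraphConv]
\label{prop:sharp}
Fix $a,b\ge0$. All GraphConv layers with $\|W_1\|\le a$ and $\|W_2\|\le b$ are contractive if and only if $\|aI+b\tilde A\|\le1$. The condition remains necessary when $\sigma$ is restricted to ReLU.
\end{proposition}

\begin{proof}
Put $M=aI+b\tilde A$. The first inequality in \eqref{eq:main} only needs $a$ and $b$ to be upper bounds for the weight norms. It reads $\|f(\epsilon)\|_F\le|Mr|$, which proves sufficiency.

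For necessity, choose a unit vector $v$ with $|Mv|=\|M\|$. Since $M$ is nonnegative, replacing the entries of $v$ by their absolute values cannot decrease $|Mv|$, so we may assume $v\ge0$. Take $W_1=aI$, $W_2=bI$ and $X^*=0$, and let $X$ have first column $v$ and zeros elsewhere. ReLU fixes the nonnegative matrix $f(X)=MX$. The inputs are thus at distance $1$ and the outputs at distance $\|M\|$.
\end{proof}

For example, take two nodes joined by one directed edge, and $a=b=\frac35$. Then $a+b\|\tilde A\|=\frac65$, so Proposition~\ref{prop:graphconv} does not apply. All such layers are nevertheless contractive, because
\[
\|aI+b\tilde A\|
=\frac35\left\|\begin{pmatrix}1&1\\0&1\end{pmatrix}\right\|
=\frac35\cdot\frac{1+\sqrt5}{2}<1 .
\]

\section{Enforcing Contractivity}
\label{sec:enforcing}

It remains to check that the clipping rule of \cite{source} produces weights that meet the conditions above. This step is standard, and we include it for completeness.

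\begin{proposition}[Clipping bounds the norm]
\label{prop:svd}
Let $W=USV^\top$ be a full singular value decomposition of a real, possibly rectangular, matrix, and let $\tau\ge0$. Form $S_\tau$ by replacing each diagonal entry $s$ of $S$ with $\min(s,\tau)$. Then $\tilde W=US_\tau V^\top$ satisfies $\|\tilde W\|\le\tau$.
\end{proposition}

\begin{proof}
The matrices $U$ and $V^\top$ preserve lengths, and $S_\tau$ is diagonal with entries in $[0,\tau]$. For every vector $v$, therefore,
\[
|\tilde Wv|=|S_\tau V^\top v|\le\tau|V^\top v|=\tau|v|. \qedhere
\]
\end{proof}

Below we assume that $A$ and $\tilde A$ are nonzero. If one of them is zero, the weight paired with it has no effect and needs no clipping.

\paragraph{Contractive GCN.}
Clip $W$ at $1/\|A\|$. Then $\|\tilde W\|\|A\|\le1$, and $X\mapsto\sigma(AX\tilde W)$ is contractive by Proposition~\ref{prop:gcn}.

\paragraph{Contractive GraphConv.}
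Choose $\alpha\in[0,1]$, clip $W_1$ at $\alpha$, and clip $W_2$ at $(1-\alpha)/\|\tilde A\|$. Then
\[
\|\tilde W_1^\top\|+\|\tilde W_2^\top\|\|\tilde A\|\le\alpha+(1-\alpha)=1,
\]
and $X\mapsto\sigma(X\tilde W_1+\tilde AX\tilde W_2)$ is contractive by Proposition~\ref{prop:graphconv}. By Proposition~\ref{prop:sharp}, any thresholds $a,b\ge0$ with $\|aI+b\tilde A\|\le1$ also work.

In \cite{source}, the two thresholds are introduced through the weighted condition $\alpha\|W_1^\top\|+(1-\alpha)\|W_2^\top\|\|\tilde A\|\le1$. That condition alone does not imply contractivity, as $\alpha=\frac12$, $W_1=2I$, $W_2=0$ shows with ReLU. The thresholds themselves are correct, by the calculation above.

\section{Summary}

Replacing each node's perturbation by its length bounds a GCN or GraphConv layer by a one-channel linear map. The contractivity conditions of \cite{source} then follow from the triangle inequality and the definition of the operator norm. The bound is attained by weights that are multiples of the identity, so it also determines exactly which pairs of weight-norm bounds guarantee a contractive GraphConv layer.

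\end{document}
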